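# Always-Valid Value Intervals for Off-Policy Evaluation and Their Minimax Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax value interval of Jiang and Huang (2020) contains the value of a target policy provided that a value-function class or an importance-weight class is well specified. Their work leaves two questions open:

(1) Can an interval be valid with no realizability assumption, and still be short when the classes are accurate?

(2) What is the unavoidable price of such validity?

We settle both for i.i.d. transition data, up to logarithmic factors. We construct an interval that is valid for every MDP, data distribution and choice of classes. We bound its length in terms of the sample size, the horizon, the weight bound, the misspecification error and the number $N$ of state-action pairs, and we prove a matching lower bound. With a correct weight function, order $N^{2/3}$ samples are necessary and sufficient for a short interval. With only a correct value function, nearly $N$ samples are necessary, even under good coverage.

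## 1 Introduction

Off-policy evaluation (OPE) is often the last check on a policy before deployment, so its error bars need to be reliable. Jiang and Huang (2020) gave an interval built from a value class $\mathcal Q$ and a weight class $\mathcal W$. Their main result is that it is *valid* if either class is well specified and *tight* if both are. If both classes are wrong, the interval can be short and miss the true value. Their third open problem raises two questions:

- Is there an interval that is valid unconditionally, with misspecification affecting only its length?
- If there is an information-theoretic obstruction, what is it?

We answer these by determining the best possible length. Let $n$ be the sample size, $H$ the effective horizon, $C$ a bound on the weights, $m\asymp n/C$, and $\varepsilon$ the Hellinger approximation error of $\mathcal W$. Normalize values to $[0,1]$. For a fixed confidence level and class size, the minimax length of an always-valid interval is

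$$
\min\Big\{1,\ \sqrt{\frac Hm}+\frac{H\sqrt N\,(m\wedge N)^{1/4}}{m}+H\varepsilon\sqrt{\frac Nm}+H\varepsilon^2\Big\},\tag{1}
$$

up to powers of $\log N$. When $\varepsilon=0$ and $m\le N$, the length is $\min\{1,H\sqrt N/m^{3/4}\}$ up to constants.

Our interval needs no realizability for validity (Theorem 2) and no value class for tightness (Theorem 3). The lower bound holds even if the exact value function is supplied (Theorem 5). We also embed the original interval in a family with weaker validity conditions (Sec. 4.2), and give a consequence for policy optimization (Sec. 5).

**On the Dependence on $N$** The interval of Jiang and Huang does not depend on $N$, and it can be shorter than ours for a user who trusts realizability. Theorem 5 shows that the dependence on $N$ in (1) is the cost of giving up that trust.

## 2 Preliminaries

**Markov Decision Processes** Let $\mathcal X$ be the set of state-action pairs, with $|\mathcal X|=N$. Rewards lie in $[0,1]$ and have mean $\bar r(x)$. The discount is $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. A target policy $\pi$ induces a known initial law $d_0$ and an unknown kernel $P$ on $\mathcal X$. Its normalized occupancy, value function and normalized return are given by

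$$
d=(1-\gamma)d_0+\gamma\, dP,\qquad Q^\pi=\bar r+\gamma PQ^\pi\in[0,H]^{\mathcal X},\qquad J(\pi)=(1-\gamma)\langle d_0,Q^\pi\rangle .
$$

Multiplying lengths by $H$ converts them to the unnormalized convention of Jiang and Huang. The symbols $\lesssim$, $\asymp$ and $c$ refer to universal constants.

**Data and Validity** We observe $n$ i.i.d. tuples $(x,r,x')$, where $x$ is drawn from an unknown law $\mu$ and $(r,x')$ is a transition from $x$. The action in $x'$ is drawn from $\pi$ by the analyst. A possibly randomized rule maps the data and the classes $\mathcal Q,\mathcal W$ to an interval $I$. We call it *always valid* at level $\delta\in(0,1)$ if $\Pr(J(\pi)\in I)\ge1-\delta$ for every MDP on $\mathcal X$, every $\mu$, and all classes.

**Function Approximation** Let $\mathcal W\subset[0,C]^{\mathcal X}$ be finite, with $C\ge1$. Put $\psi(s,t)=(\sqrt s-\sqrt t)^2$ and

$$
\varepsilon_w^2=\sum_x\psi\big(w(x)\mu(x),d(x)\big),\qquad \varepsilon_{\mathcal W}=\min_{w\in\mathcal W}\varepsilon_w .
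$$

This is defined even when $d/\mu$ does not exist, and it vanishes when $d/\mu\in\mathcal W$. The poorly covered set and its mass are

$$U=\{x:d(x)>2C\mu(x)\},\qquad \eta=d(U).$$

The function $\psi$ is convex and positively homogeneous, hence subadditive. It also satisfies

$$
\psi(s,t)\le s+t,\qquad s\le 2t+2\psi(s,t),\qquad s\ge2t\ \Rightarrow\ s\le12\,\psi(s,t).\tag{2}
$$

In particular, $\eta\le12\varepsilon_{\mathcal W}^2$.

## 3 Related Work

**Minimax OPE** The interval of Jiang and Huang (2020) builds on the estimators of Liu et al. (2018) and Uehara et al. (2020). Dai et al. (2020), Feng et al. (2021) and Zanette and Wainwright (2022) account for sampling error, under assumptions that tie the function classes to the MDP.

**Realizability of One Class** Foster et al. (2022) show that value realizability and coverage do not permit sample sizes independent of $N$. For weights, van der Laan and Kallus (2026) show that realizability alone permits estimation. They also study an occupancy stopped at uncovered pairs. Van der Laan et al. (2026) prove oracle inequalities for selecting among misspecified weights. These bounds contain an unknown approximation error, so they do not yield always-valid intervals. Together with them, Theorem 5 separates estimation from certification. The second half of our Lemma 1 adapts the divergence contraction of van der Laan and Kallus.

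**Distribution-Free Inference** The closest result in spirit is that of Lee and Barber (2021). They use distribution-testing statistics to obtain assumption-free intervals for a regression function, which are short when an initial guess is good. Zeng et al. (2024) study treatment-effect estimation with many discrete covariate values. Neither treats Markov dynamics.

**Techniques We Borrow** The exponent $2/3$ comes from closeness testing (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). We use the statistic of Chan et al., whose bounded sensitivity was exploited by Acharya et al. (2018). Our thinning plays the role of flattening in Diakonikolas and Kane (2016). Our lower bounds adapt the heavy/light priors of closeness testing and the moment-matching method (Wu and Yang, 2016; Canonne et al., 2022). Stitching logged transitions without replacement appears in Fonteneau et al. (2010) and Mandel et al. (2016). The order-independence argument in App. A.3 is that of Diaconis and Fulton (1991).

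Our addition is a stop-and-relaunch scheme that connects stitching to testing. It gives the optimal dependence on $H$, and for $m>N$ it beats the rate $HN^{1/4}/\sqrt m$ of a direct closeness test of the flow equation.

## 4 The Always-Valid Value Interval

### 4.1 Value Interval for Arbitrary $\mathcal W$

We begin with an identity. For $\theta\equiv1$, its first half is the evaluation error lemma for importance weights of Jiang and Huang.

**Lemma 1 (Evaluation Error Lemma with Stopping).** *Let $w\ge0$, $p=w\mu$ and $\theta\in[0,1]^{\mathcal X}$. Let $u\ge0$ be the unique solution of*

$$u=(1-\gamma)d_0+\gamma\, vP,\qquad v:=\theta p+(1-\theta)u.\tag{3}$$

*Then*

$$J(\pi)-\langle v,\bar r\rangle=\langle\theta(u-p),Q^\pi\rangle,\qquad \sum_x\theta\,\psi(u,d)\le\sum_x\theta\,\psi(p,d).$$

*Proof.* The map defining $u$ is a monotone $\ell_1$-contraction, which gives existence, uniqueness and nonnegativity. By the Bellman equation,

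$$\langle v,\bar r\rangle=\langle v-\gamma vP,Q^\pi\rangle=\langle v-u,Q^\pi\rangle+J(\pi),$$

and $v-u=\theta(p-u)$. For the inequality, subadditivity and homogeneity give $\psi(u(y),d(y))\le\gamma\sum_xP(x,y)\psi(v(x),d(x))$. Summing over $y$ and using convexity,

$$\sum\psi(u,d)\le\sum\theta\,\psi(p,d)+\sum(1-\theta)\psi(u,d).$$

Rearranging finishes the proof. ∎

**The Method in a Nutshell** We simulate the policy by moving walkers along logged transitions. At pairs with little data we stop walkers, and we relaunch them at the rate that $w$ predicts. By Lemma 1, the only bias is the imbalance between stopping and relaunching, and it vanishes if $w$ is correct. Both flows can be sampled, so their $\ell_1$ distance can be bounded from data without learning either one.

**Derivation of the Interval** Assume $n$ is even, and set

$$
m=\frac n{128C},\quad k=\frac mH,\quad \iota=\log\frac{8|\mathcal W|}\delta,\quad \tau=4\log\frac{8N}\delta,\quad M=m\wedge\tau N .
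$$

Sort the first $n/2$ tuples into *stacks* according to $x$, keeping their order. Let $n(x)$ be the height of stack $x$, and put

$$\theta(x)=\frac{\tau}{\max\{\tau,n(x)\}}.$$

From the other tuples take two disjoint batches with independent $\mathrm{Poi}(Cm)$ sizes. If there are too few tuples, output $[0,1]$. Otherwise do the following for each $w\in\mathcal W$, starting each time with full stacks.

1. In both batches, keep each tuple independently with probability $\theta(x)w(x)/C$. Let $B(x)$ count the kept tuples at $x$ in the second batch.
2. Create $\mathrm{Poi}(k)$ *fresh* walkers, which arrive at independent draws from $d_0$. For each kept tuple in the first batch, create a *relaunched* walker, which starts by using that tuple.
3. Run the walkers one at a time, with these rules.
   - A walker arriving at $x$ *parks* there with probability $\theta(x)$. Otherwise it removes the next tuple from stack $x$ and uses it. If that stack is empty, the walker is *stranded*.
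   - A walker using $(x,r,x')$ *retires* with payout $r$ with probability $1-\gamma$. Otherwise it arrives at $x'$.

Let $Y$ be the total payout, $A(x)$ the number of walkers parked at $x$, and $K$ the number stranded. With $0/0=0$, define

$$
Z=\sum_x\frac{(A(x)-B(x))^2-A(x)-B(x)}{A(x)+B(x)},\qquad \hat\Lambda=2\Big(\sum_x\big(A(x)+B(x)\big)+K+\iota\Big),
$$

$$
\hat\Delta_w=\Big[(\hat\Lambda+2N)\Big(Z+3K+12\sqrt{\hat\Lambda\iota}+9\iota\Big)_+\Big]^{1/2}.\tag{4}
$$

The output is $I=[0,1]\cap\bigcap_{w\in\mathcal W}I_w$, where

$$
I_w=\Big\{j:\ |kj-Y|\le K+3\hat\Delta_w+4\sqrt{k\iota}+5\iota\Big\}.
$$

**Properties of the Interval** Validity holds without conditions, and the quality of $\mathcal W$ governs only the length. Proofs are in App. A.

**Theorem 2 (Validity).** *For every MDP, every $\mu$ and every $\mathcal W$, we have $\Pr(J(\pi)\in I)\ge1-\delta$.*

**Theorem 3 (Tightness).** *With probability at least $1-\delta$,*

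$$
|I|\lesssim\sqrt{\frac{H\iota}m}+H\alpha\Big(\alpha+\sqrt{\frac{N+M}m}\Big),
\qquad 
\alpha^2:=\min\Big\{\varepsilon_{\mathcal W}^2,\ \eta+\frac{\tau N}m\Big\}+\frac{\sqrt{M\iota}+\iota}m .
$$

*In particular, if $d/\mu\in\mathcal W$ and $\iota\le m\le N$, then $|I|\lesssim H\sqrt N\,\iota^{1/4}/m^{3/4}$.*

**Remark 1 (Poor weights, good coverage).** If $d\le2C\mu$, the length is $\tilde O(\sqrt{H/m}+HN/m)$ however inaccurate $\mathcal W$ is. The rule is not told $\eta$ or $\varepsilon_{\mathcal W}$.

**Remark 2 (Computation and large classes).** Each $I_w$ takes $O(n)$ expected time, since no tuple is used twice. For an infinite class, one may fit $w$ on separate data and apply both theorems conditionally, with $\mathcal W=\{w\}$.

### 4.2 Unification with the Minimax Interval

The certificate (4) also gives intermediate guarantees that do not involve $N$. Following Jiang and Huang, we treat the loss

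$$L(w,q)=(1-\gamma)\langle d_0,q\rangle+\mathbb E_\mu\big[w(x)(r+\gamma q(x')-q(x))\big]$$

as exact in this subsection. Fix $\rho\ge0$ and a map $\phi$ from $\mathcal X$ to a set of $N_\phi$ cells. Compute (4) with $\theta\equiv1$, with counts pooled within cells, and with $N_\phi$ in place of $N$. Define

$$
\mathrm{UB}_\rho=\min_{w}\Big\{\sup_{q\in\mathcal Q}L(w,q)+\frac{\rho\hat\Delta_w}m\Big\},\qquad
\mathrm{LB}_\rho=\max_{w}\Big\{\inf_{q\in\mathcal Q}L(w,q)-\frac{\rho\hat\Delta_w}m\Big\}.
$$

**Proposition 4.** *Suppose $Q^\pi=q+g\circ\phi$, with $q$ in the convex hull of $\mathcal Q$ and $\|g\|_\infty\le\rho$. Put $\alpha_w^2=\varepsilon_w^2+\sqrt{\iota/m}+\iota/m$. With probability at least $1-\delta-e^{-n}$, we have $\mathrm{LB}_\rho\le J(\pi)\le\mathrm{UB}_\rho$ and*

$$
\mathrm{UB}_\rho-\mathrm{LB}_\rho\le\min_w\Big\{2\sup_{q\in\mathcal Q}\big|L(w,q)-\mathbb E_\mu[wr]\big|+c\rho\,\alpha_w\big(\alpha_w+\sqrt{1+N_\phi/m}\big)\Big\}.
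$$

At $\rho=0$ this is the interval $[\mathrm{LB_w},\mathrm{UB_w}]$ of Jiang and Huang, with their validity condition and length bound. If $\rho=H$, $\phi$ is the identity and $\mathcal Q\subset[0,H]^{\mathcal X}$, the hypothesis always holds.

### 4.3 Optimality

No always-valid rule improves on Theorem 3 by more than logarithmic factors in the worst case, even if its value class contains only the truth. The proof is in App. B.

**Theorem 5 (Lower Bound).** *Let $\gamma\ge1/2$, $N\ge200$, $C\ge1$, $\varepsilon\in[0,1]$ and $\delta\le1/10$. For every always-valid rule there are an MDP with $N$ states and one action, a law $\mu$, and classes $\mathcal Q=\{Q^\pi\}$ and $\mathcal W=\{w\}\subset[0,C]^{\mathcal X}$ with $\varepsilon_{\mathcal W}\le\varepsilon$, such that with probability at least $1/2$,*

$$
|I|\gtrsim\min\Big\{1,\ \sqrt{\frac Hm}+\frac{H\sqrt N(m\wedge N)^{1/4}}m+\frac H{\log^2N}\min\Big\{\varepsilon\sqrt{\frac Nm},\frac Nm\Big\}+H\varepsilon^2\Big\}.
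$$

*If the term $H\varepsilon^2$ is dropped, the instance can also be chosen with $d\le2C\mu$.*

Since $\varepsilon\sqrt{N/m}\le\varepsilon^2+\min\{\varepsilon\sqrt{N/m},N/m\}$, Theorems 3 and 5 give (1). The table lists the resulting sample sizes for a length $\xi$ below a small constant, for fixed $\delta$ and $|\mathcal W|$.

| The interval must be short when | Necessary and sufficient $n/C$, up to logarithms |
|---|---|
| $d/\mu\in\mathcal W$, whether or not $Q^\pi\in\mathcal Q$ | $H/\xi^2+\min\{N^{2/3}(H/\xi)^{4/3},\ N^{3/4}H/\xi\}$ |
| $d\le2C\mu$, whether or not $Q^\pi\in\mathcal Q$ | $H/\xi^2+NH/\xi$ |

In particular, no always-valid rule has length tending to zero uniformly in $N$, even when both classes are correct singletons.

## 5 On Policy Optimization with Insufficient Data Coverage

Jiang and Huang show that maximizing their lower bound competes with any policy whose weight is in $\mathcal W$. They assume that the value function of *every* candidate policy is realizable. Our interval removes this assumption, at the statistical price of Theorem 3.

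**Proposition 6.** *Let $\Pi$ be finite. Compute the interval $I^\pi$ at level $\delta/|\Pi|$ for each $\pi\in\Pi$, and let $\hat\pi$ maximize the lower endpoint (taken as $0$ for an empty interval). With probability at least $1-2\delta$, for all $\pi\in\Pi$, the gap $J(\pi)-J(\hat\pi)$ is at most the bound of Theorem 3 for $\pi$ at that level.*

*Proof.* By a union bound, the conclusions of Theorems 2 and 3 hold for all policies. Then $J(\hat\pi)\ge\min I^{\hat\pi}\ge\min I^\pi\ge J(\pi)-|I^\pi|$. ∎

## 6 Conclusions and Open Problems

Realizability can be removed from the validity of value intervals, and (1) gives the price. The two classes then play different roles. An accurate weight saves a polynomial factor in $N$, while an accurate value function saves at most logarithms in the worst case. Three questions remain:

- What are the exact logarithmic factors in (1)?
- How does the rate change for trajectories from a known behavior policy? Our lower bound concerns i.i.d. tuples from an unknown $\mu$.
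- Can the constants be reduced enough for practical use? We have not optimized them or run experiments.

## A Proofs of Sections 4.1 and 4.2

For the analysis, extend the second half of the data to an infinite i.i.d. sequence, so that both batches always exist. The real output differs from this idealized one only when a $\mathrm{Poi}(n/64)$ variable exceeds $n/2$. That event has probability at most $(e/32)^{n/2}\le e^{-n}$, and on it the real output $[0,1]$ is valid. We fix $w$, write $p=w\mu$, and condition on the heights $n(\cdot)$.

### A.1 Completed Walkers and the Certificate

Let each stranded walker continue under the same parking and retirement rules, using imaginary independent transitions from the true MDP. Stars denote counts for these *completed* walkers. Then

$$0\le Y^*-Y\le K,\qquad A^*\ge A,\qquad \textstyle\sum_x(A^*-A)\le K.\tag{5}$$

Each transition taken after an arrival is either an unread stack tuple or an imaginary draw. Given the past, it has the true transition law. The completed paths are therefore independent given their launches. Since the launches are Poisson, these paths form a Poisson process, independent of $B$.

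Relaunches from $x$ have mean $b(x):=m\theta(x)p(x)$, and fresh arrivals have mean $m(1-\gamma)d_0(x)$. By (3), the expected number of arrivals at $x$ is $mu(x)$, and the expected number of transitions taken from $x$ is $mv(x)$. With $a:=m\theta u$, the variables $A^*(x)\sim\mathrm{Poi}(a(x))$ and $B(x)\sim\mathrm{Poi}(b(x))$ are all independent, and $\mathbb EY^*=k\langle v,\bar r\rangle$. Put

$$\Delta=\|a-b\|_1,\qquad \Lambda=\textstyle\sum(a+b),\qquad \Psi=\sum\psi(a,b).$$

Lemma 1 and $0\le Q^\pi\le H$ give

$$|kJ(\pi)-\mathbb EY^*|\le\Delta.\tag{6}$$

**Lemma 7.** *Consider a Poisson process with $T$ points and $\mathbb ET=\nu$. Let $F$ be a functional that changes by at most $1$ when a point is added. For $\iota\ge1$, with probability at least $1-4e^{-\iota}$,*

$$|F-\mathbb EF|\le4\sqrt{\nu\iota}+3\iota,\qquad \nu\le2(T+\iota),\qquad T\le(\sqrt\nu+\sqrt\iota)^2 .$$

*Proof.* Poisson tail bounds give $-\sqrt{2\nu\iota}\le T-\nu\le\sqrt{2\nu\iota}+\iota$ except with probability $2e^{-\iota}$. This implies the last two claims. The function $f(j)=\mathbb E[F\mid T=j]$ is $1$-Lipschitz, so $|f(T)-\mathbb EF|\le|T-\nu|+\sqrt\nu$. Given $T$, the points are i.i.d., and replacing one changes $F$ by at most $2$. McDiarmid's inequality gives $|F-f(T)|\le\sqrt{2T\iota}$ except with probability $2e^{-\iota}$. Adding these bounds proves the first claim. ∎

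**Lemma 8.** *With probability at least $1-4e^{-\iota}$,*

$$\Delta^2\le\hat\Delta_w^2\lesssim(N+\Lambda+K+\iota)\big(\Psi+K+\sqrt{\Lambda\iota}+\iota\big).$$

*Proof.* Let $Z^*$ be $Z$ computed from $(A^*,B)$, and let $D=\mathbb EZ^*$. Write $\lambda=a+b$ and omit pairs with $\lambda=0$. Given $A^*(x)+B(x)=j\ge1$, the count $A^*(x)$ is binomial, and the summand at $x$ has mean $(j-1)(a-b)^2/\lambda^2$. Hence

$$D=\sum_x\frac{(a-b)^2}{\lambda^2}\,(\lambda-1+e^{-\lambda}).$$

We have $\lambda^2/(\lambda+2)\le\lambda-1+e^{-\lambda}\le\lambda$. The left inequality is equivalent to $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$. Cauchy–Schwarz and $(a-b)^2\le2\lambda\psi(a,b)$ then yield

$$\Delta^2\le(\Lambda+2N)D,\qquad D\le2\Psi.\tag{7}$$

The partial derivatives of $(i-j)^2/(i+j)$ have the form $2t-t^2$ with $|t|\le1$, so they lie in $[-3,1]$. Also, the summand of $Z$ is $0$ at $(0,0)$, $(1,0)$ and $(0,1)$. So adding one point changes the statistic by at most $3$, and (5) gives $|Z-Z^*|\le3K$.

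Apply Lemma 7 to $Z^*/3$. On its event, again using (5),

$$\Lambda\le\hat\Lambda\lesssim\Lambda+K+\iota,\qquad |Z-D|\le3K+12\sqrt{\hat\Lambda\iota}+9\iota.$$

Both claims now follow from (4) and (7). ∎

### A.2 Proof of Theorem 2

Every completed walker parks or retires. The retiring walkers therefore form a Poisson process with mean size $k+\sum b-\sum a\le k+\Delta$. Each pays an amount in $[0,1]$. By Lemma 7, except with probability $4e^{-\iota}$,

$$|Y^*-\mathbb EY^*|\le4\sqrt{(k+\Delta)\iota}+3\iota\le4\sqrt{k\iota}+2\Delta+5\iota .$$

Together with (5), (6) and Lemma 8, this gives $J(\pi)\in I_w$ except with probability $8e^{-\iota}=\delta/|\mathcal W|$. A union bound over $w$ finishes the proof. ∎

### A.3 Proof of Theorem 3

If $m\le\iota$, then $\alpha\ge1$ and the claim is trivial. Otherwise $e^{-n}\le\delta/8$. Let $w$ attain $\varepsilon_{\mathcal W}$. It suffices to bound $|I_w|$.

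**Step 1: Stack heights.** The height $n(x)$ is binomial with mean $64Cm\mu(x)$. We claim that, except with probability $\delta/8$,

$$\max\{\tau,n(x)\}\ge32Cm\mu(x)\quad\text{for all }x.\tag{8}$$

This is trivial at $x$ if the mean is at most $2\tau$. Otherwise a Chernoff bound gives failure probability at most $e^{-\tau/4}=\delta/(8N)$. From now on, condition on heights satisfying (8). Then $m\theta p\le\tau/32$ everywhere, and $m\theta d\le\tau/16$ outside $U$.

**Step 2: Population quantities.** Let $G=m\sum\theta\,\psi(p,d)$. Then $G\le m\varepsilon_{\mathcal W}^2$. By (2) and Step 1, also $G\le\tau N+m\eta$. Since $\eta\le12\varepsilon_{\mathcal W}^2$, we get

$$G+m\eta\lesssim m\alpha^2 .$$

Lemma 1 gives $m\sum\theta\,\psi(u,d)\le G$. Moreover $m\sum\theta d\le M+m\eta$. Using $\psi(u,p)\le2\psi(u,d)+2\psi(p,d)$ and (2),

$$\Psi\le4G\lesssim m\alpha^2,\qquad \Lambda\le4m\sum\theta d+4G\lesssim M+m\alpha^2.\tag{9}$$

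**Step 3: $K$ does not depend on the order of the walkers.** Draw all coins in advance and attach them to the pairs. Each $x$ then has a fixed list of instructions (park, retire, move to a specified $x'$, or strand), and each arrival consumes the next one. Fix also the first arrival of every walker that does not retire on its launching tuple. Every run is finite, because the stacks are finite.

Suppose one order consumes $c(x)$ instructions at each $x$. In a second order, consider the first moment at which some $x$ would consume instruction $c(x)+1$. Up to that moment, each $y$ has consumed at most $c(y)$ instructions. So the number of arrivals at $x$ is at most its total under the first order, which is $c(x)$. This is a contradiction. By symmetry, both orders consume the same instructions and give the same $K$.

**Step 4: Bounding $K$.** Call a relaunched walker *bad* if it starts from a pair with $p>2d$, and call all other walkers *good*. By (2), the number of bad walkers is Poisson with mean at most $12G$. By Step 3 we may run the good walkers first, and we complete their paths as in App. A.1. Each bad walker then adds at most one to $K$.

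Let $mu_{\rm g}$ be the expected arrival counts of the completed good walkers. Then $u_{\rm g}$ solves (3) with $p\,\mathbf 1\{p\le2d\}$ in place of $p$. The corresponding monotone contraction maps $2d$ to a vector that is at most $2d$, so $u_{\rm g}\le2d$. The number of good walkers that ever arrive in $U$ is therefore Poisson with mean at most $2m\eta$, and it is independent of the number of bad walkers. The sum of these two numbers is $\lesssim G+m\eta+\iota$ except with probability $e^{-\iota}\le\delta/8$.

It remains to rule out good walkers being stranded at some $x\notin U$. This requires $\theta(x)<1$, that is, $n(x)>\tau$. It also requires that the number $V$ of completed good arrivals at $x$ exceed $n(x)$.

By the Markov property, a walker that reaches $x$ makes a geometric number of arrivals there, with mean $1/s$ for some $s\ge\theta(x)$. So $V$ is a sum of $\mathrm{Poi}(\nu)$ independent such variables, where by (8)

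$$\nu/s=mu_{\rm g}(x)\le4Cm\mu(x)\le n(x)/8 .$$

Take $t=\theta(x)/2\le s/2$. Then $e^t-1\le4t/3$ and $(1-s)e^t\le e^{-s/2}\le1-s/3$. Hence

$$\log\mathbb Ee^{tV}=\frac{\nu(e^t-1)}{1-(1-s)e^t}\le\frac{4t\nu}s\le\frac{t\,n(x)}2 .$$

It follows that $\Pr(V>n(x))\le e^{-tn(x)/2}=e^{-\tau/4}$. A union bound over $x$ costs $\delta/8$. We conclude that $K\lesssim m\alpha^2$.

**Step 5: Conclusion.** Lemma 8 fails with probability at most $\delta/2$, so the failure probabilities above sum to at most $\delta$. Since $m\alpha^2\ge\sqrt{M\iota}+\iota$, (9) gives $\sqrt{\Lambda\iota}\lesssim m\alpha^2$. Lemma 8 then yields

$$\hat\Delta_w^2\lesssim(N+M+m\alpha^2)\,m\alpha^2 .$$

Substituting into $|I_w|=2(K+3\hat\Delta_w+4\sqrt{k\iota}+5\iota)/k$, with $k=m/H$, proves the theorem. ∎

### A.4 Proof of Proposition 4

With $\theta\equiv1$ we have $K=0$, and

$$J(\pi)=L(w,Q^\pi)=L(w,q)+\langle a-b,\,g\circ\phi\rangle/m .$$

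The pooled counts are independent Poisson variables, so Lemma 8 applies to them. Take a union bound over $w$. The last term above is then at most $\rho\hat\Delta_w/m$ in absolute value, and validity follows because $L(w,\cdot)$ is affine.

For the length, use the same $w$ in both endpoints. Pooling cannot increase $\Psi$, by subadditivity. The computation in (9) therefore gives $\Psi\le4m\varepsilon_w^2$ and $\Lambda\le4m+4m\varepsilon_w^2$. Lemma 8 now bounds $\hat\Delta_w/m$ as claimed. ∎

## B Proof of Theorem 5

It suffices to prove the bound for each of the four terms separately. In each argument the rule is given the same classes on all instances, and it must remain valid where those classes are wrong.

### B.1 The Term $\sqrt{H/m}$

The initial state $o$ pays $1$. It moves to a state $z$ with probability $s=1/H\le1/2$ and otherwise stays. All other states are absorbing and pay $0$. Let $\mu=d/C+(1-1/C)\delta_f$ for a third state $f$. Let $w=C\,\mathbf 1_{\{o,z\}}$ and $\mathcal Q=\{Q^\pi\}$. Then $w\mu=d$ and $J(\pi)=1/(1+\gamma)$.

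Now replace $s$ by $(1-\xi)s$, where $\xi=0.1\min\{1,\sqrt{CH/n}\}$, and keep $\mu$ and the classes. The value becomes $1/(1+\gamma-\gamma\xi)$, an increase of at least $\xi/8$. The KL divergence between the two data laws is at most $(n/C)\cdot2\xi^2/H\le0.02$, so their total variation is at most $0.1$. On the first instance, $I$ therefore contains both values with probability at least $0.7$.

### B.2 A Hub Family and the Term $H\varepsilon^2$

The states are an initial hub $o$, a filler $f$, an absorbing sink $z$, and $N'=N-3$ leaves. Every state except $z$ pays $1$, and $z$ pays $0$. Put $t=10n/((1+\gamma)C)\asymp m$. Call nonnegative parameters $(a_i,b_i)_{i\le N'}$ *legal* if $\Sigma_a=\sum a_i$ and $\Sigma_b=\sum b_i$ are both at most $t/2$.

The hub moves to leaf $i$ with probability $a_i/t$, and otherwise to $f$. The filler returns to the hub. The data law is

$$\mu(o)=\frac t{10n},\qquad\mu(i)=\frac{\gamma b_i}{10n},\qquad\mu(f)=\frac{\gamma(t-\Sigma_b)}{10n},\qquad\mu(z)=1-\frac1C .$$

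The classes are always $\mathcal W=\{C\,\mathbf 1_{x\ne z}\}$ and $\mathcal Q=\{H\,\mathbf 1_{x\ne z}\}$.

In the *safe* version, every leaf returns to the hub. Then $J(\pi)=1$ and $\mathcal Q=\{Q^\pi\}$. The occupancy has $d(o)=1/(1+\gamma)$ and $d(i)=\gamma a_i/((1+\gamma)t)$, and $w\mu$ has the same form with $b$ in place of $a$. Legality and subadditivity give $\psi(t-\Sigma_a,t-\Sigma_b)\le\psi(\Sigma_a,\Sigma_b)\le\sum_i\psi(a_i,b_i)$. Therefore

$$\varepsilon_{\mathcal W}^2\le\frac1t\sum_i\psi(a_i,b_i).\tag{10}$$

If $a_i\le2b_i$ for all $i$, then also $d\le2C\mu$.

In the *leaky* version, leaves with $b_i=0$ move to $z$ instead. These leaves have $\mu(i)=0$, so the two versions have the same data law. With $\beta=\sum_{i:b_i=0}a_i/t$, the leaky version satisfies

$$1-J(\pi)=\frac{\gamma^2\beta}{1-\gamma^2(1-\beta)}\ge\frac{\beta/4}{2/H+\beta}\ge\frac{\min\{1,H\beta\}}{12}.\tag{11}$$

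Take $a_1=t\varepsilon^2/2$ and all other parameters zero. By (10), $\varepsilon_{\mathcal W}\le\varepsilon$. The interval contains the values of both versions with probability at least $0.8$, and (11) gives the term $H\varepsilon^2$.

### B.3 Reduction to Two Priors

For a law $\mathsf P_j$ on $[0,1]^2$, let $\mathsf F_j$ be the law of a pair of conditionally independent $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ variables, with $(a,b)\sim\mathsf P_j$. Let $\kappa=10^{-4}$.

**Lemma 9.** *Let $\lambda>0$. Suppose $\mathsf P_0$ and $\mathsf P_1$ have a common mean $(\bar a,\bar b)$, and*

1. $N'(\bar a+\bar b)\le\kappa t$;
2. $\mathsf P_0(a\le2b)=1$ *and* $N'\,\mathsf P_0(a\ne b)\le\kappa\varepsilon^2t$;
3. $\mathsf P_1\{(2\lambda,0)\}\ge1/4$;
4. $\mathrm{TV}(\mathsf F_0^{\otimes N'},\mathsf F_1^{\otimes N'})\le0.01$.

*Then on some safe instance with $\varepsilon_{\mathcal W}\le\varepsilon$ and $d\le2C\mu$, with probability at least $1/2$,*

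$$|I|\ge\Gamma:=\tfrac1{12}\min\{1,H\lambda N'/(4t)\}.$$

*Proof.* Draw $\mathrm{Poi}(10n)$ tuples. Let $\tilde I$ be the rule applied to the first $n$ of them, or the empty set if there are fewer than $n$. The latter event has probability below $0.02$. So $\tilde I$ has coverage at least $0.88$, and $\Pr(|I|\ge\Gamma)\ge\Pr(|\tilde I|\ge\Gamma)$.

The sample is a random ordering of transitions whose counts are independent Poisson variables. The transitions $o\to i$ and $i\to o$ have means $a_i$ and $\gamma b_i$. The two filler transitions have means $t-\Sigma_a$ and $\gamma(t-\Sigma_b)$. The mean for $z\to z$ is fixed.

Define a *surrogate* experiment by replacing $(\Sigma_a,\Sigma_b)$ with $(N'\bar a,N'\bar b)$ in the filler means. The Hellinger bound gives $\mathrm{TV}(\mathrm{Poi}(y),\mathrm{Poi}(y'))\le|\sqrt y-\sqrt{y'}|$. For legal parameters, the true and surrogate experiments thus differ in total variation by at most

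$$\big(|\Sigma_a-N'\bar a|+|\Sigma_b-N'\bar b|\big)/\sqrt t .$$

Draw the parameters i.i.d. from either prior. Since $\mathrm{Var}(a)\le\bar a$ and $\mathrm{Var}(b)\le\bar b$, this bound has mean at most $2\sqrt\kappa=0.02$. By Markov's inequality, the parameters are illegal with probability at most $2\kappa$.

Under $\mathsf P_1$, at least $N'/8$ leaves have parameters $(2\lambda,0)$, except with probability $e^{-N'/32}\le0.01$. In that case $\beta\ge\lambda N'/(4t)$. Let $E$ be the event that $\tilde I$ meets $[0,1-\Gamma]$. Validity on the leaky instances and (11) show that $E$ has probability at least $0.88-0.02-2\kappa-0.01\ge0.84$ in the surrogate $\mathsf P_1$-mixture.

Each surrogate mixture is obtained from $\mathsf F_j^{\otimes N'}$ by the same randomization: thin the second coordinates and append independent counts. By condition 4, $E$ has probability at least $0.83$ in the surrogate $\mathsf P_0$-mixture.

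Under $\mathsf P_0$, the parameters are legal and have $\varepsilon_{\mathcal W}\le\varepsilon$ except with probability $3\kappa$. This follows from (10), condition 2, the bound $\psi\le1$ on $[0,1]^2$, and Markov's inequality. By averaging, some such safe instance gives $E$ probability at least $0.8$ in the true experiment. On that instance, $1\in\tilde I$ with probability at least $0.88$. Both events hold with probability at least $0.68$, and then $|\tilde I|\ge\Gamma$. ∎

In the next two subsections, $\Xi=\frac12\delta_{(2\lambda,0)}+\frac12\delta_{(0,2\lambda)}$.

### B.4 The Term $H\sqrt N(m\wedge N)^{1/4}/m$

Let $\omega=\frac\kappa4\min\{1,t/N'\}$ and $\lambda=\min\{\omega,\ c(\omega/N')^{1/4}\}$. Set

$$\mathsf P_0=\omega\delta_{(1,1)}+(1-\omega)\delta_{(\lambda,\lambda)},\qquad \mathsf P_1=\omega\delta_{(1,1)}+(1-\omega)\Xi .$$

The means agree, and conditions 1–3 hold even with $\varepsilon=0$.

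The mass functions $\mathsf F_0(i,j)$ and $\mathsf F_1(i,j)$ agree when $i+j\le1$. Elsewhere they differ by at most $(2\lambda)^{i+j}/(i!j!)$. Also $\mathsf F_0(i,j)\ge\omega e^{-2}/(i!j!)$. Hence

$$\chi^2(\mathsf F_1\|\mathsf F_0)\le\frac{e^2}\omega\sum_{i+j\ge2}\frac{(2\lambda)^{2(i+j)}}{i!\,j!}\le\frac{16e^4\lambda^4}\omega\le\frac{16e^4c^4}{N'} .$$

For small $c$, condition 4 follows from $\mathrm{KL}\le\chi^2$ and Pinsker's inequality. Finally $\omega N'\asymp m\wedge N$, so

$$\frac{\lambda N'}t\gtrsim\frac{\min\{m\wedge N,\ \sqrt N(m\wedge N)^{1/4}\}}m\ge\min\Big\{1,\frac{\sqrt N(m\wedge N)^{1/4}}m\Big\}.$$

Lemma 9 gives the term.

### B.5 The Remaining Misspecification Term

Assume $\varepsilon>0$. For a small constant $c$, let

$$\ell=\lceil\log_2(100e^8N)\rceil,\qquad \lambda=c\min\Big\{\frac{\varepsilon\sqrt{t/N'}}{\ell^2},\ \frac1{\ell^2},\ \frac t{N'}\Big\}.$$

Consider the parallelogram

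$$R=\{(2y_1+y_2,\ y_1+2y_2):\ y\in[0,1/3]^2\}\subset[0,1]^2\cap\{a\le2b\}.$$

Let $F$ be a polynomial of total degree at most $\ell$ with $|F|\le1$ on $R$. Markov's polynomial inequality states that, on an interval of length $h$, a polynomial $f$ of degree at most $\ell$ satisfies $\|f'\|_\infty\le(2\ell^2/h)\|f\|_\infty$. Applying it repeatedly in the $y$-coordinates gives $|\partial_1^i\partial_2^jF(0)|\le(6\ell^2)^{i+j}$.

The points $(2\lambda,0)$, $(0,2\lambda)$ and $(\lambda,\lambda)$ all have $\|y\|_1\le2\lambda$. The functional $\mathcal LF=\int F\,d\Xi-F(\lambda,\lambda)$ vanishes on affine functions. Taylor expansion at the origin therefore gives, for $12c\le1$,

$$|\mathcal LF|\le2\sum_{j\ge2}\frac{(12\ell^2\lambda)^j}{j!}\le288\,\ell^4\lambda^2 .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $R$, of total variation norm at most $288\ell^4\lambda^2$, that represents $\mathcal L$ on polynomials of degree at most $\ell$. Since $\mathcal L1=0$, its two parts have the same mass

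$$\omega\le144\,\ell^4\lambda^2\le144c^2\min\{1,\varepsilon^2t/N'\}.$$

Define

$$\mathsf P_0=\frac{\delta_{(\lambda,\lambda)}+\sigma_+}{1+\omega},\qquad\mathsf P_1=\frac{\Xi+\sigma_-}{1+\omega}.$$

These laws have equal moments up to total degree $\ell$. We have $\bar a+\bar b\le2\lambda+2\omega$ and $\mathsf P_0(a\ne b)\le\omega$, so conditions 1–3 hold for small $c$.

For condition 4, expand the Poisson mass function as $\sum_h a^ib^j(-a-b)^h/(i!\,j!\,h!)$. Terms with $i+j+h\le\ell$ have equal means under the two priors. Thus

$$\mathrm{TV}(\mathsf F_0,\mathsf F_1)\le\sum_{i+j+h>\ell}\frac{2^h}{i!\,j!\,h!}=\sum_{j>\ell}\frac{4^j}{j!}\le2^{-\ell}e^8\le\frac1{100N},$$

which implies condition 4. Finally,

$$\frac{\lambda N'}t\gtrsim\min\Big\{1,\ \frac1{\log^2N}\min\Big\{\varepsilon\sqrt{\frac Nm},\frac Nm\Big\}\Big\},$$

and Lemma 9 gives the term. The instances of App. B.1, B.4 and B.5 all satisfy $d\le2C\mu$, which completes the proof of Theorem 5. ∎
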